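# The exact minimax risk for the average treatment effect with discrete adjustment and shrinking heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the average treatment effect when the confounder has $d$ cells of arbitrary mass, propensities lie in $[\epsilon,1-\epsilon]$, outcomes have scale $M$, and cell effects lie within $\sigma M$ of their average. The known minimax bracket for this model leaves open a wedge of shrinking radii. We determine the minimax mean-squared error, including its leading constant, throughout that wedge. If $\sigma\to0$, $n\sigma^2\to\infty$ and $d=o(n\log(e+\sigma^2d))$, it equals
$$
(1+o(1))\,M^2\left[\frac1{n\epsilon(1-\epsilon)}+\frac{B_\epsilon^2\,\sigma^2d^2}{n^2\log^2(e+\sigma^2d)}\right],
$$
and an estimator that does not know $\sigma$ attains it. The constant $B_\epsilon$ is the value of an extremal problem for band-limited functions on the plane. It tends to $\pi/4$ as $\epsilon\uparrow1/2$, and $\epsilon B_\epsilon\to\max_t t^2/\cosh 2t$ as $\epsilon\downarrow0$. A companion problem gives the constant in the rest of the wedge. We also obtain the finite-sample rate for all $n,d,\sigma$, uniformly as overlap vanishes, with an explicit estimator that does not use $\sigma$.

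## 1 Introduction

When a confounder has many cells, most cells may lack a treated or a control observation. Their effects must be inferred from other cells, at a cost that depends on how much effects vary. For real outcomes and heterogeneity radius $\sigma$, CausalSmith [2026, Theorem 4] bracketed the minimax risk $\mathsf R$. With $u=d^2/\{n\log(en)\}^2$, the bracket is
$$
\frac1n+\min\Big\{1,\frac d{n^2}\Big\}+\sigma^2\min\{1,u\}\ \lesssim_\epsilon\ \frac{\mathsf R}{M^2}\ \lesssim_\epsilon\ \frac1n+\min\Big\{1,\,u,\,\sigma^2+\frac d{n^2}\Big\}.\tag{1}
$$
The estimator there uses $\sigma$, the dependence on overlap is unspecified, and the two sides can separate in the wedge
$$
n^{-1}+dn^{-2}\ll u\ll1,\qquad n^{-1}+dn^{-2}\ll\sigma^2\ll1.\tag{2}
$$

This paper replaces the bracket by an asymptotic equality on all of (2), over the same model class. Neither side of (1) has the correct order in general.

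The argument passes to the square roots of the expected cell counts. In those coordinates, a frequency $2\sqrt T$ can be estimated with variance about $e^T$, while higher frequencies carry information at most about $e^{-T}$. The exponents agree, so upper and lower bounds meet at $T\approx\log(\sigma^2d)$. What remains is an approximation problem and its dual.

**Theorem map.** Theorem 1 gives the upper bounds and Theorem 2 the converse. Theorem 3, the main result, combines them. Proposition 1 bounds $B_\epsilon$ explicitly and evaluates it at both ends of the overlap range. The appendices contain the proofs of Theorems 1 and 2 and Proposition 1.

## 2 Related work

Zeng et al. [2024] developed the minimax theory for binary outcomes. They proved the unrestricted lower bound $1/n+d^2/(n\log n)^2$, found the homogeneous rate $1/n+d/n^2$, and introduced the collision estimator. Tan and Syrgkanis [2026, Section 6.2] report an estimator matching the unrestricted bound. The closest result is (1), whose model we adopt. Our pilot estimator and our $d/(n^2\epsilon)$ lower bound adapt constructions of Zeng et al.

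| | CausalSmith [2026] | This paper |
|---|---|---|
| Rate | bracket, open in (2) | matched for all $n,d,\sigma$ |
| Leading constant | not determined | determined throughout (2) |
| Overlap | fixed | rate uniform as $\epsilon\downarrow0$ |
| Radius | known | unknown for the rate and for the constant $B_\epsilon$ |

Armstrong and Kolesár [2021] and Kwon and Sun [2025] optimize estimators and intervals conditionally on the design, the latter under a bound on the variance of effects. Lee and Weidner [2021] bound treatment effects by pooling a limited number of observations. The gain studied here comes from cancelling bias on average over a random design.

The pairing of polynomial approximation with moment matching comes from Lepski et al. [1999], Jiao et al. [2015] and Wu and Yang [2016]. Cai and Low [2011] used it to obtain an exact constant in a Gaussian problem. Polyanskiy and Wu [2019] develop the underlying convex duality. Bessel functions and Laguerre polynomials appear in Poisson bias calculations in Orlitsky et al. [2016]. Our adaptation step is a variant of the methods of Lepski [1990] and Goldenshluger and Nemirovski [1997], with truncation in the spirit of Catoni [2012].

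## 3 Setup and assumptions

We observe $n$ independent copies of $(X,A,Y)\in\{1,\dots,d\}\times\{0,1\}\times\mathbb R$. Write $p_k=P(X=k)$, $\pi_k=P(A=1\mid X=k)$ and $\mu_{ak}=E[Y\mid A=a,X=k]$. Put
$$
\tau_k=\mu_{1k}-\mu_{0k},\qquad \tau=\sum_kp_k\tau_k,\qquad\delta_k=\tau_k-\tau.
$$
The following conditions apply to cells of positive mass.

**Assumption 1 (Identification).** $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid X$.

**Assumption 2 (Overlap).** $\epsilon\le\pi_k\le1-\epsilon$, where $0<\epsilon<1/2$.

**Assumption 3 (Scale).** $|\mu_{ak}|\le M/2$ and $\operatorname{Var}(Y\mid A=a,X=k)\le M^2$, where $M\ge1$.

**Assumption 4 (Heterogeneity).** $|\delta_k|\le\sigma M$, where $0\le\sigma\le2$.

**Definition 1 (Minimax risk).** Let $\mathcal P_{d,\epsilon,M,\sigma}$ be the class of laws satisfying Assumptions 1–4. Set $\mathsf R=\inf_{\hat\tau}\sup_{P}E(\hat\tau-\tau)^2$, over this class and over measurable $[-M,M]$-valued estimators.

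The constants are defined on the plane. For $x\in\mathbb R^2$ let
$$
\ell_0=(1-\epsilon)x_1^2+\epsilon x_2^2,\qquad\ell_1=\epsilon x_1^2+(1-\epsilon)x_2^2,\qquad\ell=\ell_0+\ell_1=|x|^2.
$$
The pair $(\ell_0,\ell_1)$ ranges over the *overlap cone*, the pairs of control and treated intensities allowed by Assumption 2. Let $\mathcal B_\omega$ consist of the continuous real functions on $\mathbb R^2$ that are polynomially bounded, even in each coordinate, and have Fourier transform supported in $|\xi|\le\omega$.

**Definition 2 (Extremal constants).** Let $\mathcal G=\{\ell-\ell_0\ell_1F:F\in\mathcal B_2\}$. A *gauge* $\mathsf q$ is either $\|\cdot\|_\infty$ or, for $0<\Delta<1$ and $0<\varrho<\infty$,
$$
\mathsf q_{\Delta,\varrho}(g)=\inf\{\alpha\varrho+\beta:\ \alpha,\beta\ge0,\ |g|+\Delta g\le\alpha+\beta\ell\text{ on }\mathbb R^2\}.
$$
Write $\operatorname{val}(\mathsf q)=\inf_{g\in\mathcal G}\mathsf q(g)$. Define $\Psi_\epsilon(\infty)=1$ and
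$$
B_\epsilon=\operatorname{val}(\|\cdot\|_\infty),\qquad\Psi_\epsilon(\varrho)=\inf\big(\{\Delta\in(0,1):\operatorname{val}(\mathsf q_{\Delta,\varrho})<\Delta\}\cup\{1\}\big).
$$

**Definition 3 (Benchmarks).** Put $m=n\epsilon$, $L=\log(e+\sigma^2d)$ and $\rho=d/(nL)$. The finite-sample benchmark is
$$
\Phi=\min\left\{1,\ \frac1m+\frac d{nm}+\sigma^2\min\Big\{1,\frac{d^2}{m^2L^2}\Big\}\right\}.
$$
For fixed $\epsilon$ and $n\to\infty$, the exact benchmark $\Phi^*$ is defined in two regimes.

| Regime | Conditions | $\Phi^*$ |
|---|---|---|
| A | $\rho\to0$, $\ \sigma\to0$, $\ n\sigma^2\to\infty$ | $\dfrac1{n\epsilon(1-\epsilon)}+B_\epsilon^2\sigma^2\rho^2$ |
| B | $\rho\to\varrho\in(0,\infty]$, $\ \sigma^3d\to0$, $\ d/n^2=o(\sigma^2)$ | $\Psi_\epsilon(\varrho)^2\sigma^2$ |

By rescaling outcomes, all constructions and proofs take $M=1$. Constants $c,C$ may change between lines, and $\operatorname{clip}_v$ denotes truncation to $[-v,v]$.

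## 4 Estimators and upper bounds

Let $n'=n-n^{2/3}/2$. Draw $N^*\sim\operatorname{Poi}(n')$, use the first $N^*$ observations, and return $0$ if $N^*>n$. The risk exceeds that in the untruncated Poisson experiment by at most $P(N^*>n)\le\exp(-n^{1/3}/8)=o(1/n)$. Averaging over $N^*$ removes the randomization without increasing the risk.

We therefore work with independent Poisson arm counts $N_{0k},N_{1k}$, of means $\lambda_{0k}=n'p_k(1-\pi_k)$ and $\lambda_{1k}=n'p_k\pi_k$. Within a cell we drop $k$ and write $N=N_0+N_1$ and $\lambda=\lambda_0+\lambda_1$.

Let $D_k$ be the treated-minus-control difference of sample means, set to zero if an arm is empty. A *weight* is a function $w(N_0,N_1)$ that vanishes when $N_0N_1=0$. Its *profile* is $g=\lambda-Ew$. Put
$$
S[w]=\frac1{n'}\sum_kw_kD_k,\qquad W[w]=\frac1{n'}\sum_kw_k.
$$
Since $\sum_k\lambda_k\delta_k=0$,
$$
E(S[w]-\tau W[w])=-\frac1{n'}\sum_kg_k\delta_k,\qquad EW[w]=1-\frac1{n'}\sum_kg_k.\tag{3}
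$$

**Algorithm 1 (Pilot).** With $w=\min(N_0,N_1)$, let $t_0=\operatorname{clip}_1(S[w]/W[w])$, where $0/0=0$.

**Algorithm 2 (Laguerre weights).** Let $w_0=N\mathbf 1\{N_0N_1>0\}$, and let $\mathcal L_j$ be the $j$th Laguerre polynomial. For integers $T\ge1$ set
$$
R_T(j)=\frac{1-\mathcal L_{j+1}(T)}{T(j+1)},\qquad w_T=N-N_1R_T(N_0)-N_0R_T(N_1),\qquad v_T=\frac{28e^{T/2}\sqrt{d\wedge m}}m.
$$

**Algorithm 3 (Successive projection).** The inputs are a pilot $t\in[-1,1]$, weights $w_T$ and levels $v_T$. Put $\bar T=\lceil\log(e+4d)\rceil$.

1. Set $c_0=t+S[w_0]-tW[w_0]$. For $1\le T\le\bar T$ set
$$
c_T=c_0+\sum_k\operatorname{clip}_{v_T}\frac{(w_T-w_0)_kD_k}{n'}-t\sum_k\operatorname{clip}_{v_T}\frac{(w_T-w_0)_k}{n'}.
$$
2. Start at $x_0=c_0$. With $s_T=T^2v_T$, let $x_T$ be the point of $[c_T-2s_T,c_T+2s_T]$ nearest to $x_{T-1}$.
3. Return $\operatorname{clip}_1(x_{\bar T})$.

Let $\hat\tau$ be the output with the pilot of Algorithm 1 and the weights of Algorithm 2. Let $\hat\tau^\sharp$ be the output of a second pass, with pilot $\hat\tau$ and the near-extremal weights specified in Appendix B. Neither estimator uses $\sigma$.

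**Theorem 1 (Upper bounds).**

1. For an absolute constant $C$ and all $n,d,\epsilon,M,\sigma$, we have $\sup_PE(\hat\tau-\tau)^2\le CM^2\Phi$.
2. In regime A, $\sup_PE(\hat\tau^\sharp-\tau)^2\le(1+o(1))M^2\Phi^*$.
3. In regime B, $\mathsf R\le(1+o(1))M^2\Phi^*$.

## 5 Lower bounds and least-favorable priors

The converse hides the sign of the average effect in two ways. Oscillation across cell sizes hides it from cells containing both arms. A small fraction of zero-effect cells cancels the signal left in cells containing one arm.

**Definition 4 (Designs).** Let $e_\xi(x)=\cos(\xi_1x_1)\cos(\xi_2x_2)$. A signed measure on $\mathbb R^2$ with all absolute moments finite is *high-pass* if it annihilates $e_\xi$ for every $|\xi|<2$. For $T\ge1$ and signed measures $\gamma,\gamma'$ with all moments finite, there are two designs.

- **Design I.** The intensities are $\lambda_a(x)=\ell_a(x)/T$. The measures $\ell_0\ell_1\gamma$, $\ell_0\gamma'$ and $\ell_1(\gamma+\gamma')$ are high-pass.
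- **Design II.** The intensities are $\lambda_1=\ell/(2T)$ and $\lambda_0=\lambda_1+\lambda_*$, for a constant $\lambda_*>0$. Here $\gamma'=0$ and $\ell\gamma$ is high-pass.

**Algorithm 4 (Cell prior).** Fix $\Delta\in[0,1)$ and $s,\kappa_0>0$. Put $s_\pm=(1\pm\Delta)s$. Require $s_+\le1/4$, and $16s\le\kappa_0$ if $\gamma'\ne0$.

1. Let $U$ have density $16(1/4-|u|)_+$. Let $\mathsf E_u$ be the law of $(U,U+u)$ and $\mathsf Z_u$ the law of $(U+u,U+u)$.
2. Let $\bar{\mathsf E}=(\mathsf E_{s_-}+\mathsf E_{-s_-})/2$. Let $\bar{\mathsf Z}$ be uniform on the diagonal of $[-1/2,1/2]^2$.
3. Let $\nu_0$ be the probability law with density proportional to $|x|^{-8}\mathbf 1\{|x|\ge1\}$. Put
$$
\bar\nu=\kappa_0(\nu_0+|\gamma'|),\qquad\nu=\frac{\gamma^+}{1+\Delta}+\frac{\gamma^-}{1-\Delta},\qquad c_\Pi=\frac1{(\nu+2\bar\nu)(\mathbb R^2)}.
$$
4. Given a sign $\zeta$, draw $(x,\mu_0,\mu_1)$ from
$$
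\Pi_\zeta=c_\Pi\left[\frac{\gamma^+\otimes\mathsf E_{\zeta s_+}}{1+\Delta}+\frac{\gamma^-\otimes\mathsf E_{-\zeta s_-}}{1-\Delta}+\bar\nu\otimes(\bar{\mathsf E}+\bar{\mathsf Z})+\zeta\,\frac{\gamma'\otimes(\mathsf Z_{s_-}-\mathsf Z_{-s_-})}{2(1-\Delta)}\right].
$$
Give the cell intensities $\lambda_a(x)$ and Gaussian outcomes with means $\mu_a$ and variance one.

Because $|\mathsf Z_{s_-}-\mathsf Z_{-s_-}|\le32s_-\bar{\mathsf Z}$, each $\Pi_\zeta$ is a probability measure. Its $x$-marginal is $c_\Pi(\nu+2\bar\nu)$, and
$$
|\mu_a|\le\tfrac12,\qquad|\tau_k-\zeta\Delta s|\le s,\qquad E[\lambda\tau_k\mid\zeta]=\zeta c_\Pi s\int\lambda\,d\gamma.\tag{4}
$$

**Theorem 2 (Converse).**

1. For each $\bar\epsilon<1/2$ there is $c>0$ such that $\mathsf R\ge cM^2\Phi$ for all $n,d,M,\sigma$ and all $0<\epsilon\le\bar\epsilon$.
2. In regimes A and B, $\mathsf R\ge(1-o(1))M^2\Phi^*$.

## 6 Main theorem and matched regimes

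**Theorem 3 (Exact minimax risk).**

- **(Exact risk.)** In regimes A and B, $\mathsf R\sim M^2\Phi^*$. In regime A this is attained without knowledge of $\sigma$.
- **(The whole wedge.)** Every sequence satisfying (2) along which $\rho$ converges in $[0,\infty]$ lies in regime A or regime B.
- **(All indices.)** For $0<\epsilon\le\bar\epsilon<1/2$, we have $\mathsf R\asymp M^2\Phi$ with constants depending only on $\bar\epsilon$. This is attained without knowledge of $\sigma$.

*Proof.* Only the second claim needs more than Theorems 1 and 2. If $\rho\to0$, then (2) gives regime A. Otherwise $d\gtrsim n$ and $L=O(d/n)=o(\log n)$. Hence $\sigma^2d\le n^{o(1)}$ and $\sigma\le n^{-1/2+o(1)}$. So $\sigma^3d\to0$, and regime B holds. ∎

**Proposition 1 (The constant).** Let $\kappa=\max_{t>0}t^2/\cosh2t\approx0.266$. Then
$$
\max\Big\{\frac\pi4,\ \kappa\,\frac{1-2\epsilon}\epsilon\Big\}\le B_\epsilon\le\frac\pi4\cdot\frac{1-2\epsilon+2\epsilon^2}\epsilon.
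$$
Moreover $B_\epsilon\to\pi/4$ as $\epsilon\uparrow1/2$, and $\epsilon B_\epsilon\to\kappa$ as $\epsilon\downarrow0$.

Two examples have $d=n$.

- At $\sigma^2=1/\log(en)$, the sequence used by CausalSmith to exhibit the gap, $\mathsf R\sim B_\epsilon^2M^2/\log^3n$.
- At $\sigma^2=(\log n)^3/n$, we get $\mathsf R\sim B_\epsilon^2M^2(\log n)^3/\{9n(\log\log n)^2\}$. The two sides of (1) have orders $(\log n)/n$ and $(\log n)^3/n$, so neither is sharp.

## 7 Discussion and limitations

In regime A the risk is a sum of two terms. The first is the worst-case efficiency bound of Hahn [1998] as $\sigma\to0$. The second is a squared bias that no estimator can remove.

The exact constants require fixed $\epsilon$ and $\sigma\to0$. Outside regimes A and B, only the order of the risk is determined. The constants are characterized variationally, and no closed form is claimed for general $\epsilon$. The estimator for the exact constant in regime B uses $\sigma$. The bounds $M$ and $\epsilon$ are taken as known. The proofs have not been machine-checked.

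# Appendices

## A The extremal problem

We use the following standard consequences of the Paley–Wiener–Schwartz theorem.

- Members of $\mathcal B_\omega$ are entire of exponential type $\omega$, and the radii $\omega$ add under products.
- Each member equals its convolution with a fixed Schwartz function. So a rapidly decreasing member is Schwartz.
- An entire function that is $O(e^{\omega|z|})$ and bounded on $\mathbb R^2$ has spectrum in $|\xi|\le\omega$.

Let $J(s)=J_0(2\sqrt s)=\sum_i(-s)^i/i!^2$. For $s\ge0$ we have $0\le1-J(s)\le\min(s,2)$. Comparing power series gives
$$
E\,\mathcal L_{\operatorname{Poi}(\lambda)}(t)=J(t\lambda),\qquad J'(s)=-\int_0^1J(ts)\,dt,\qquad\frac{1-J(s)}s=\int_0^1J(ts)\log\frac1t\,dt.\tag{5}
$$
Also $|\mathcal L_j(t)|\le e^{t/2}$ for $t\ge0$ [Szegő, 1975, (7.21.3)].

Let $\mathcal S$ be the set of Schwartz functions in $\bigcup_{\omega<2}\mathcal B_\omega$, and let $\mathcal K=\{h:h\circ\ell\in\mathcal S\}$. Fourier inversion in polar coordinates writes each $h\in\mathcal K$ as $h(s)=\int_0^{t_*}J(ts)\psi(t)\,dt$, with $t_*<1$ and $\psi$ bounded. Hence $h^{[T]}(j)=\int_0^{t_*}\mathcal L_j(tT)\psi(t)\,dt$ satisfies
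$$
E\,h^{[T]}(\operatorname{Poi}(\lambda))=h(T\lambda),\qquad|h^{[T]}|\le C_he^{T/2}.
$$
The class $\mathcal K$ is closed under multiplication by $s$. It is also closed under differentiation, by (5) and $\nabla(h\circ\ell)=2xh'(\ell)$.

Write $(j)_p$ for the falling factorial. The functions $T^p(j)_ph^{[T]}(j-p)$ and $(s^ph)^{[T]}(j)$ have the same Poisson mean for every $\lambda$, so they coincide. Thus
$$
T^p(j)_p\,|h^{[T]}(j-p)|\le C_{h,p}\,e^{T/2}.\tag{6}
$$

Fix $r\in\mathcal K$ with $r(0)=1$ and $0\le r\le1$ on $[0,\infty)$. For example, let $r\circ\ell$ be the squared Fourier transform of a smooth radial density on $|\xi|\le1/2$. Put
$$
F_*=\sum_{a=0}^1\frac{1-r(\ell_a)}{\ell_a},\qquad g_*=\ell-\ell_0\ell_1F_*=\ell_1r(\ell_0)+\ell_0r(\ell_1).
$$
The function $J(t\ell_a)$ is an average of plane waves of frequency at most $2\sqrt t$. By (5), $F_*$ is therefore bounded and lies in $\mathcal B_\omega$ for some $\omega<2$. The function $g_*$ is Schwartz.

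We also record a moment bound. Suppose $|R(j)|\le Q/(j+1)$. Then $ER(N_1)^2\le Q^2\min(1,2/\lambda_1^2)$, while overlap gives
$$
EN_0^2\le\lambda_0(1+\lambda_1)/\epsilon\le\lambda_1(1+\lambda_1)/\epsilon^2.
$$
Multiplying these bounds and treating the other arm alike yields
$$
E\{N_1R(N_0)+N_0R(N_1)\}^2\le16Q^2\epsilon^{-2}\min(1,\epsilon\lambda).\tag{7}
$$

**Lemma 1 (Near-extremal weights).** For every gauge $\mathsf q$ and $\eta>0$ there is $g\in\mathcal G$ with $\mathsf q(g)\le\operatorname{val}(\mathsf q)+\eta$ and the following property. For every real $T\ge1$, some weight $w$ has profile $g(x)/T$ at the intensities $\ell_a(x)/T$, and $E(w-w_0)^2\le C_{g,\epsilon}e^T$ on the overlap cone.

*Proof.* Start with a nearly optimal $g=\ell-\ell_0\ell_1F$. Replacing $g$ by $(1-\delta)^{-2}g((1-\delta)\,\cdot)$ multiplies the gauge by at most $(1-\delta)^{-2}$ and puts $F$ in $\mathcal B_{2-2\delta}$. Let
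$$
\chi=1-\prod_{a=0}^1\{1-r(\delta^2\ell_a/16)\}=1-\ell_0\ell_1E,\qquad E\in\mathcal B_\delta.
$$
The function $\chi$ is rapidly decreasing with values in $[0,1]$, so $\mathsf q(g\chi)\le\mathsf q(g)$. Moreover $g\chi=g_*-\ell_0\ell_1H_0$ with $H_0=\ell E+F\chi-F_*$. This identity shows that $H_0$ is rapidly decreasing, so $H_0\in\mathcal S$.

Take a smooth radial cutoff that is compactly supported in $|\xi|<2$ and equals one on the support of $\widehat H_0$. Approximate $\widehat H_0$ in $C^4$ on the closed disc by a real polynomial even in each variable. Multiply it by the cutoff and invert the Fourier transform to obtain $H$. Then $\sup(1+|x|)^4|H-H_0|$ is arbitrarily small. Gauges are subadditive and at most $C\|\cdot\|_\infty$, so $g:=g_*-\ell_0\ell_1H$ is still nearly optimal.

The function $H$ is a polynomial in $\partial_1^2,\partial_2^2$ applied to $h\circ\ell$ for some $h\in\mathcal K$. Since $x_1^2,x_2^2$ are linear in $\ell_0,\ell_1$, the product $\ell_0\ell_1H$ is a finite sum of terms $\ell_0^i\ell_1^jh(\ell)$ with $i,j\ge1$ and $h\in\mathcal K$.

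Begin with the weight $N-N_1r^{[T]}(N_0)-N_0r^{[T]}(N_1)$, noting that $r^{[T]}(0)=1$. For each term add
$$
T^{i+j-1}(N_0)_i(N_1)_j\,h^{[T]}(N-i-j),
$$
whose mean is $T^{-1}(T\lambda_0)^i(T\lambda_1)^jh(T\lambda)$. The result is a weight with the required profile. By (6), each added term is bounded by $Ce^{T/2}$, and $|r^{[T]}(j)|\le Ce^{T/2}/(j+1)$. Now apply (7). ∎

**Lemma 2 (Dual pair).** For every gauge $\mathsf q$ and $\eta>0$ there is a pair $(\gamma,\gamma')$ as in Design I with $\int\ell\,d\gamma\ge\operatorname{val}(\mathsf q)-\eta$. For the supremum norm, $|\gamma|(\mathbb R^2)\le1$. For $\mathsf q_{\Delta,\varrho}$, the measure $\nu$ of Algorithm 4 satisfies $\nu(\mathbb R^2)\le\varrho$ and $\int\ell\,d\nu\le1$.

*Proof. The measure $\gamma$.* On $C_0(\mathbb R^2)$, the map $h\mapsto\inf_{H\in\mathcal S}\mathsf q(h-\ell_0\ell_1H)$ is sublinear and bounded. Its value at $g_*$ is at least $\operatorname{val}(\mathsf q)$. The Hahn–Banach and Riesz theorems give a finite signed measure $\gamma_0$ that annihilates $\ell_0\ell_1\mathcal S$ and satisfies
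$$
\int h\,d\gamma_0\le\mathsf q(h)\quad(h\in C_0),\qquad\int g_*\,d\gamma_0\ge\operatorname{val}(\mathsf q).
$$
The measure $\gamma_1=r(\delta^2\ell)\gamma_0$ has all moments, and $\ell_0\ell_1\gamma_1$ annihilates $e_\xi$ for $|\xi|<2-2\delta$. For small $\delta$ we have $r(\delta^2\ell)F_*\in\mathcal S$. Hence $\int\ell\,d\gamma_1=\int g_*\,d\gamma_1$, which tends to $\int g_*\,d\gamma_0$ as $\delta\to0$.

Let $\gamma$ be the image of $\gamma_1$ under $x\mapsto(1-\delta)x$, with $\delta$ small. Then $\ell_0\ell_1\gamma$ is high-pass and $\int\ell\,d\gamma\ge\operatorname{val}(\mathsf q)-\eta$. Also
$$
\int h\,d\gamma\le\mathsf q\big(r(\delta^2\ell)\,h((1-\delta)\,\cdot)\big)\le\mathsf q(h).
$$
For the supremum norm this gives $|\gamma|(\mathbb R^2)\le1$. For $\mathsf q_{\Delta,\varrho}$, take the supremum over compactly supported continuous $h$ with $-f/(1-\Delta)\le h\le f/(1+\Delta)$. The choices $f=1$ and $f=\ell$ give the two bounds on $\nu$.

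*The measure $\gamma'$.* For $h\in\mathcal B_2$ define
$$
\mathsf D_1h=\frac{h(x_1,x_2)-h(0,x_2)}{x_1^2}=\int_0^1(1-t)\,\partial_1^2h(tx_1,x_2)\,dt,\qquad\mathsf D_2h=\frac{h(0,x_2)-h(0,0)}{x_2^2},
$$
and $\mathsf D=\{(1-\epsilon)\mathsf D_2-\epsilon\mathsf D_1\}/(1-2\epsilon)$. The operator $\mathsf D_2$ has an analogous integral form. On $\mathcal B_2$, each $\partial_i^2$ is convolution with a fixed Schwartz function. Therefore $h\mapsto-\int\ell_1\mathsf Dh\,d\gamma$ is integration against a signed measure $\gamma'$ with all moments.

Substituting $H(0,x_2)=H-x_1^2\mathsf D_1H$ gives
$$
\mathsf D(\ell_0H)=-\frac\epsilon{1-2\epsilon}\,\ell_0\mathsf D_1H,\qquad\mathsf D(\ell_1H)=H-\frac{1-\epsilon}{1-2\epsilon}\,\ell_0\mathsf D_1H.
$$
Take $H=e_\xi$ with $|\xi|<2$. Then $\mathsf D_1H$ is a mixture of the functions $e_{(t\xi_1,\xi_2)}$, $0\le t\le1$, so $\ell_0\ell_1\gamma$ annihilates it. It follows that $\int\ell_0e_\xi\,d\gamma'=0$ and $\int\ell_1e_\xi\,d\gamma'=-\int\ell_1e_\xi\,d\gamma$. ∎

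For $g\in\mathcal G$, write $\bar g(t)=g(t/\sqrt2,t/\sqrt2)$. This function is even and of type $2$, and $\bar g(t)=t^2+O(t^4)$ at zero.

**Lemma 3 (Slack).** Let $\varrho\in(0,\infty]$. Then $\Psi_\epsilon(\varrho)>0$. If $0<\Delta<\Psi_\epsilon(\varrho)$, some $\varrho'<\varrho$ has $\operatorname{val}(\mathsf q_{\Delta,\varrho'})\ge\Delta$.

*Proof.* Let $\varrho<\infty$, and suppose $g\in\mathcal G$ satisfies $|g|+\Delta g\le\alpha+\beta\ell$ with $\alpha\varrho+\beta<\Delta$. If $\alpha\le1$, then $|\bar g(t)|\le(1+t^2)/(1-\Delta)$. Bounding the fourth derivative by convolution gives $\bar g(t)\ge t^2-Ct^4/(1-\Delta)$ on $[-1,1]$. Thus
$$
\alpha\ge(1+\Delta)\bar g(t)-\Delta t^2\ge t^2-2Ct^4/(1-\Delta).
$$
Optimizing over $t$ gives $\alpha\ge c(1-\Delta)$, which also holds if $\alpha>1$. Since $\alpha\varrho<\Delta$, we obtain $\Psi_\epsilon(\varrho)\ge c\varrho/(1+c\varrho)$. This proves positivity. It also settles the case $\varrho=\infty$, by taking $\varrho'$ large.

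For finite $\varrho$, choose $\Delta<\Delta'<\Psi_\epsilon(\varrho)$. The definition gives
$$
\mathsf q_{\Delta',\varrho}\le\frac{1+\Delta'}{1+\Delta}\,\frac\varrho{\varrho'}\,\mathsf q_{\Delta,\varrho'}.
$$
So $\operatorname{val}(\mathsf q_{\Delta,\varrho'})\ge\Delta'(1+\Delta)\varrho'/\{(1+\Delta')\varrho\}$, which exceeds $\Delta$ when $\varrho'$ is near $\varrho$. ∎

**Proof of Proposition 1.**

*Upper bound.* The entire function $r_\circ(s)=-\frac\pi{4s}\cos\sqrt{4s+\pi^2/4}$ has $r_\circ(0)=1$, and $|s\,r_\circ(s)|\le\pi/4$ for $s\ge0$. Since $|\ell_a(z)|\le(1-\epsilon)|z|^2$, the function $F=\sum_a\{1-r_\circ(\ell_a/(1-\epsilon))\}/\ell_a$ lies in $\mathcal B_2$. It satisfies
$$
|\ell-\ell_0\ell_1F|\le\frac\pi4(1-\epsilon)\Big(\frac{\ell_1}{\ell_0}+\frac{\ell_0}{\ell_1}\Big)\le\frac\pi4\cdot\frac{(1-\epsilon)^2+\epsilon^2}\epsilon.
$$

*Lower bounds.* Let $g\in\mathcal G$ have $\|g\|_\infty=B<\infty$. A real entire function of type $2$ that is bounded by $B$ on $\mathbb R$ has modulus at most $B\cosh2y$ at $iy$ [Boas, 1954, Section 6.2]. At the point $(x_1,iy)$ with $\epsilon x_1^2=(1-\epsilon)y^2$, we have $\ell_1=0$ and $g=y^2(1-2\epsilon)/\epsilon$. Hence $B\ge\kappa(1-2\epsilon)/\epsilon$.

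Next let $p(w)=\bar g(\frac12\sqrt{w^2-\pi^2/4})$. This function is even, entire of type $1$, and bounded on $\mathbb R$. It has $p(\pi/2)=0$, $p'(\pi/2)=\pi/4$ and $|p(j\pi)|\le B$ for $j\ge1$. Integrating $w^2p(w)/\{(w^2-\pi^2/4)^2\sin w\}$ over large squares and summing residues gives
$$
\frac\pi{16}=\sum_{j\ge1}(-1)^{j+1}a_j\,p(j\pi),\qquad a_j=\frac{j^2}{\pi^2(j^2-1/4)^2}.
$$
The same identity for $p=-\frac\pi4\cos$ shows $\sum_j a_j=1/4$. Hence $B\ge\pi/4$, and the limit as $\epsilon\uparrow1/2$ follows.

*The limit as $\epsilon\downarrow0$.* Take $\omega,\delta>0$ with $\omega+2\delta<2$. On the $(t,y)$-plane write $z=t^2+y^2$ and set
$$
G=\frac{\cos\omega y}{\cosh\omega t}\,r(\delta^2z),\qquad H=\frac{r(z)-G}z.
$$
The numerator of $H$ vanishes when $y=\pm it$. So $H$ is Schwartz, and in $y$ it is entire of some type $\omega'<2$. A smooth even cutoff of its $t$-frequencies gives $\tilde H$ with compact spectrum and $z^2|\tilde H-H|\le\eta$.

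Put $\tilde F=(1-r(z))/z+\tilde H$ and $\tilde G=1-z\tilde F=G+z(H-\tilde H)$. Then $t^2|\tilde G|\le4\kappa/\omega^2+\eta$ and $z|\tilde G|\le C$, with $C$ independent of $\epsilon$. For small $\epsilon$,
$$
F(x)=\tilde F(\sqrt\epsilon\,x_1,\sqrt{1-\epsilon}\,x_2)+\tilde F(\sqrt\epsilon\,x_2,\sqrt{1-\epsilon}\,x_1)
$$
lies in $\mathcal B_2$. We have $\ell-\ell_0\ell_1F=\ell_0\tilde G_1+\ell_1\tilde G_2$, where the subscripts indicate the two arguments.

By symmetry assume $|x_1|\ge|x_2|$. Then $\ell_1\le\ell_0\le x_1^2$, so this sum has modulus at most $(4\kappa/\omega^2+\eta)/\epsilon+C$. Let $\epsilon\to0$, and then $\omega\to2$ and $\eta\to0$. ∎

## B Proofs for upper bounds

Norms of random variables are $L^2$ norms unless indicated. For a pilot $t\in[-1,1]$, put
$$
\Xi=S[w_0]-ES[w_0]-t\,(W[w_0]-EW[w_0]),
$$
and let $\Xi_0$ be the same expression with $\tau$ in place of $t$.

**Lemma 4 (Pilot and base noise).** With absolute constants,
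$$
\|t_0-\tau\|^2\le\sigma^2+C\Big(\frac1m+\frac d{nm}\Big),\qquad\|\Xi_0\|^2+\operatorname{Var}W[w_0]\le\frac Cm,
$$
$$
\|\Xi_0\|^2\le\frac1{n'\epsilon(1-\epsilon)}+C\Big(\frac{\sigma^2}m+\frac d{m^2}\Big),\qquad\|\Xi-\Xi_0\|\le\frac{C\|t-\tau\|_4}{\sqrt n}+\frac{C\sqrt{d\wedge m}}m.
$$

*Proof.* Let $V=\sum_k\min(N_{0k},N_{1k})$. Given counts with $V>0$, the unclipped pilot has bias at most $\sigma$ and variance at most $2/V$. So $\|t_0-\tau\|^2\le\sigma^2+2E(V\vee1)^{-1}$.

The Poisson Poincaré inequality states that $\operatorname{Var}f\le\sum_a\lambda_aE(\nabla_af)^2$, where $\nabla_a$ is the forward difference in $N_a$ [Last and Penrose, 2017, Chapter 18]. It gives
$$
\operatorname{Var}\min(N_0,N_1)\le\sum_aE[N_a;\,N_a\le N_{1-a}]\le2E\min(N_0,N_1).
$$
Chebyshev's inequality then yields $E(V\vee1)^{-1}\le10/EV$. Since $\min(N_0,N_1)\ge N_0N_1/N$, Jensen and Cauchy–Schwarz give
$$
EV\ge\sum_k\frac{\lambda_{0k}\lambda_{1k}}{\lambda_k+2}\ge\frac{\epsilon n'^2}{2(n'+2d)}.
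$$
This proves the first bound.

Next, $W[w_0]=N^*/n'-\sum_k(N-w_0)_k/n'$. By (7) with $R=\mathbf 1_{\{0\}}$, the last sum has variance at most $64(d\wedge m)/m^2$. This bounds $\operatorname{Var}W[w_0]$. With Hölder's inequality and $\|N^*/n'-1\|_4\le C/\sqrt n$, it also bounds $\Xi-\Xi_0$.

Conditioning on the counts gives
$$
\|\Xi_0\|^2\le\frac1{n'^2}\sum_{k,a}E\Big[\frac{N_k^2}{N_{ak}};\,N_{ak}>0\Big]+\sigma^2\operatorname{Var}W[w_0].
$$
For $j\ge1$ we have $\frac1j\le\frac2{j+1}$ and $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$. Hence
$$
E[1/N_1;\,N_1>0]\le\min\{2/\lambda_1,\ 1/\lambda_1+3/\lambda_1^2\}.
$$
Expanding $N^2/N_1=N_1+2N_0+N_0^2/N_1$ then gives
$$
E[N^2/N_1;\,N_1>0]\le\min\{2\lambda^2/\lambda_1,\ \lambda^2/\lambda_1+5/\epsilon^2\}.
$$
Sum over arms and cells, using $\lambda^2/\lambda_0+\lambda^2/\lambda_1\le\lambda/\{\epsilon(1-\epsilon)\}$. ∎

**Lemma 5 (Successive projection).** Let $g_T$ be the profile of $w_T$. Suppose $3n'^{-2}\sum_kE(w_T-w_0)_k^2\le v_T^2$ and $v_T\le e^Tv_*$ for $T\ge1$. Suppose also that $n'^{-1}\sum_k|g_{T,k}|\le\theta_T$ for $T\ge0$, with $\theta_T$ nonincreasing. Put $s_0=0$.

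For each integer $0\le K\le\bar T$ there is a nonrandom $y$ with $|y|\le\sigma\theta_K$ such that
$$
\|x_{\bar T}-\tau-\Xi-y\|\le\theta_K\|t-\tau\|+C\Big(s_K+\frac{\sigma\theta_K}{K+1}+v_*\Big).
$$
The pilot may depend on the same data.

*Proof.* By (3),
$$
c_T-\tau-\Xi=b_T+e_T,\qquad e_T=(t-\tau)G_T+z_T.
$$
Here $b_T=-\sum_kg_{T,k}\delta_k/n'$ and $G_T=\sum_kg_{T,k}/n'$ are nonrandom, with $|b_T|\le\sigma\theta_T$ and $|G_T|\le\theta_T$. The term $z_T$ combines, with coefficients $1$ and $-t$, the deviations of the two clipped sums from their unclipped means. Also $z_0=0$.

Given the counts, $ED_k^2\le3$. So each unclipped sum has independent summands whose second moments total at most $v_T^2$. Clipping shifts its mean by at most $v_T$. Bernstein's inequality then gives $P(|z_T|>av_T)\le Ce^{-ca}$ for all $a>0$. Consequently
$$
\|z_T\|\le Cv_T,\qquad\|(|z_T|-s_T)_+\|\le Cv_Te^{-cT^2}.
$$

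Let $y_K=b_K$. For $T>K$, let $y_T$ be the projection of $y_{T-1}$ onto $[b_T-2s_T,b_T+2s_T]$. It lies between $y_{T-1}$ and $b_T$, so $|y_T|\le\sigma\theta_K$. Take $y=y_{\bar T}$ and put $d_T=|x_T-\tau-\Xi-y_T|$.

We have $d_K\le2s_K+|e_K|$. A projection is the median of the point and the two endpoints, so $d_T\le\max(d_{T-1},|e_T|)$.

If $s_T\ge2\sigma\theta_K$, then $y_T=y_{T-1}$ lies within $s_T$ of $b_T$. For any interval $I$,
$$
|\operatorname{proj}_I(x)-y|\le\max\{|x-y|,\operatorname{dist}(y,I)\}.
$$
At such levels, therefore, $d_T\le\max\{d_{T-1},(|e_T|-s_T)_+\}$. Altogether,
$$
d_{\bar T}\le\theta_K|t-\tau|+2s_K+|z_K|+\sum_{T>K:\ s_T<2\sigma\theta_K}|z_T|+\sum_{T>K}(|z_T|-s_T)_+.
$$
In the first sum $v_T<2\sigma\theta_K/T^2$, so its norm is at most $C\sigma\theta_K/(K+1)$. The second sum has norm at most $Cv_*$, and $\|z_K\|\le Cs_K$. ∎

**Proof of Theorem 1.**

*Part 1.* By (5), $R_T$ has Poisson mean $(1-J(T\lambda))/(T\lambda)$, which lies in $[0,\min\{1,2/(T\lambda)\}]$. Hence $|g_T|\le\min\{\lambda,4/(\epsilon T)\}$. Also $g_0=\lambda_1e^{-\lambda_0}+\lambda_0e^{-\lambda_1}\le\min(\lambda,1/\epsilon)$.

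Since $R_T(0)=1$, each $w_T$ is a weight, and (7) applies with $Q=2e^{T/2}$. So Lemma 5 holds with
$$
\theta_T=\min\Big\{1,\frac{16d}{m(T+1)}\Big\},\qquad v_*=\frac C{\sqrt m}.
$$
Together with Lemma 4, this gives
$$
\|\hat\tau-\tau\|^2\le C\Big(\frac1m+\frac d{nm}+\sigma^2\theta_K^2+s_K^2\Big).
$$
If $d>mL$, take $K=0$. Otherwise take $K=\lfloor L/2\rfloor$. Then $\theta_K\le32d/(mL)$ and
$$
s_K^2\le CL^4e^{L/2}\,\frac{d\wedge m}{m^2}\le C\,\frac{e+\sigma^2d}{L^2}\cdot\frac{d\wedge m}{m^2}\le C\Big(\frac1m+\frac{\sigma^2d^2}{m^2L^2}\Big).
$$
The risk is also at most $4$, which proves part 1.

*Part 2.* Apply Lemma 1 to the supremum norm with $\eta=1/j$, obtaining constants $C_j$. Choose $j(T)\to\infty$ so slowly that $C_{j(T)}\le C_1T$. At level $T$, let $\hat\tau^\sharp$ use the weight with index $j(T)$ and the truncation level $v_T=(3C_1Te^Td)^{1/2}/n'$. Lemma 5 then holds with $v_*=O(\sqrt d/n)$ and
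$$
\theta_T=\frac d{n'}\sup_{T'\ge T}\sup_{\rm cone}|g_{T'}|\le(B_\epsilon+o(1))\frac d{n'T}\qquad(T\to\infty).
$$

Put $a_n^2=1/n+\sigma^2\rho^2$, so that $a_n=o(\sigma)$. By passing to subsequences, it suffices to treat two cases.

- If $L$ is bounded, then $d=o(n)$ and $\sigma^2\rho^2=O(d/n^2)=o(1/n)$. Take $K=0$, so that $\sigma\theta_K=o(a_n)$.
- If $L\to\infty$, then $\sigma^2\rho^2\sim e^Ld/(n^2L^2)$. Take $K=\lfloor(1-\eta)L\rfloor$. Then $s_K=o(\sigma\rho)$ and $\sigma\theta_K\le(B_\epsilon+o(1))\sigma\rho/(1-\eta)$.

In both cases $d/n^2=o(a_n^2)$ and $\theta_K\to0$. By part 1, the pilot $t=\hat\tau$ has $\|t-\tau\|=O(a_n)$. It is bounded, so $\|t-\tau\|_4\to0$. Lemmas 4 and 5 now give
$$
\|x_{\bar T}-\tau-\Xi_0-y\|=o(a_n),
$$
uniformly in $P$. Since $\Xi_0$ is centered and $y$ is nonrandom, the risk is at most
$$
\frac1{n\epsilon(1-\epsilon)}+\frac{B_\epsilon^2\sigma^2\rho^2}{(1-\eta)^2}+o(a_n^2).
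$$
The estimator does not depend on $\eta$, so let $\eta\to0$.

*Part 3.* Regime B implies $d\gtrsim n$, $n\sigma^2\to\infty$ and $L\to\infty$. If $\Psi_\epsilon(\varrho)=1$, use $t_0$ and Lemma 4.

Otherwise choose $\Delta<1$, arbitrarily close to $\Psi_\epsilon(\varrho)$, with $\operatorname{val}(\mathsf q_{\Delta,\varrho})<\Delta$. Lemma 1 gives weights $w$ whose profiles satisfy $|g_k|+\Delta g_k\le\alpha/T+\beta\lambda_k$, with $\alpha\varrho+\beta<\Delta$. Take $T=(1-\eta)L$, with $\eta$ so small that eventually $\alpha d/(n'T)+\beta\le\Delta$.

Summing over cells and using (3) gives $n'^{-1}\sum_k|g_k|\le\Delta\,EW[w]$. Hence
$$
EW[w]\ge\tfrac12,\qquad|E(S[w]-\tau W[w])|\le\sigma\Delta\,EW[w].
$$
By Lemmas 1 and 4, the variances of $W[w]$ and $S[w]-\tau W[w]$ are
$$
O(1/n+de^T/n^2)=O(1/n+\sigma^2L^2e^{-\eta L})=o(\sigma^2).
$$
So $W[w]\ge(1-\eta)EW[w]$ outside an event of probability $o(\sigma^2)$. The estimator $\operatorname{clip}_1(S[w]/W[w])$, set to zero if $W[w]=0$, therefore has risk at most $\sigma^2\Delta^2/(1-\eta)^2+o(\sigma^2)$. Let $\eta\to0$ and $\Delta\to\Psi_\epsilon(\varrho)$. ∎

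## C Proofs for lower bounds

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This is subadditive over products, and $H^2\le\int(p-q)^2/(p+q)\le2H^2$. If $\zeta$ is a uniform sign and the data have laws $P_\zeta$, then
$$
E\operatorname{Var}(\zeta\mid\text{data})=1-\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\ge1-H^2(P_+,P_-).\tag{8}
$$

**Lemma 6 (Reduction).** Put a prior on the intensities and outcome laws of at most $d$ cells, and generate Poisson data. Let $P$ be the law obtained by normalizing the intensities. Let $\tau^\circ$ be a function of the prior variables with $|\tau^\circ|\le a$. Let $G$ be the event that $P$ is in the model class, $|\tau(P)-\tau^\circ|\le a'$, and there are at least $n$ observations. Then
$$
\sqrt{\mathsf R}\ge\{E\operatorname{Var}(\tau^\circ\mid\text{data})\}^{1/2}-a'-2a\,P(G^c)^{1/2}.
$$

*Proof.* Given the parameters and at least $n$ observations, the first $n$ in random order are independent draws from $P$. Apply any estimator to them and clip its value to $[-a,a]$. Return zero if there are too few observations. On $G$, the error for $\tau^\circ$ is at most $a'$ plus the original error for $\tau(P)$. Off $G$ it is at most $2a$. Minkowski's inequality completes the proof. ∎

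**Lemma 7 (High frequencies are invisible).** For $i\in\mathbb N^2$, let $k_i(x)$ be the joint mass function of independent Poisson variables with means $x_1^2/T$ and $x_2^2/T$. If $\gamma$ is high-pass, $T\ge1$ and $0<\eta<1$, then
$$
\sum_i\frac{(\int k_i\,d\gamma)^2}{\int k_i\,d\nu_0}\le C_{\gamma,\eta}\,e^{-(1-\eta)T}.
$$
The bound persists after applying a Markov kernel that does not depend on $x$.

*Proof.* Let $\varphi_j(y)=e^{-y^2}y^{2j}/j!$, so that $\int\varphi_j\le\sqrt\pi$. The binomial theorem gives
$$
|\varphi_j(y+\mathrm iu)|=e^{2u^2}\sum_{l\le j}\varphi_l(u)\varphi_{j-l}(y).
$$
Shifting the contour by $|u|=|\xi|/4$ yields $|\widehat\varphi_j(\xi)|\le\sqrt\pi\,e^{-\xi^2/8}$. By Fourier inversion, evenness and the high-pass property,
$$
\Big|\int k_i\,d\gamma\Big|\le\frac{|\gamma|(\mathbb R^2)}{4\pi}\int_{|\xi|\ge2\sqrt T}e^{-|\xi|^2/8}\,d\xi=2|\gamma|(\mathbb R^2)\,e^{-T/2}.
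$$
The moments of $\gamma$ also give $|\int k_i\,d\gamma|\le C_p(1+|i|)^{-p}$ for every $p$, uniformly in $T\ge1$.

Consider the set where $x_l^2/T\in[i_l+1,i_l+2]$ for $l=1,2$. Its area is at least $cT/(1+|i|)$. On it, $k_i\ge c/(1+|i|)$ by Stirling's formula, and $\nu_0$ has density at least $cT^{-4}(1+|i|)^{-4}$. So $\int k_i\,d\nu_0\ge cT^{-3}(1+|i|)^{-6}$.

Use the first numerator bound to the power $2-\eta$ and the second to the power $\eta$, with $p\eta\ge9$. The sum is at most $CT^3e^{-(1-\eta/2)T}$, which gives the claim. The last assertion follows from Cauchy–Schwarz. ∎

**Lemma 8 (One-cell distance).** Let $p_\pm$ be the laws of one cell's data under Algorithm 4. In either design, for $0<\eta<1$,
$$
H^2(p_+,p_-)\le Cs^2e^{-(1-\eta)T}+Cs^3\,\mathbf 1\{\Delta>0\}.
$$
The constant does not depend on $s$, $T$ or $\lambda_*$.

*Proof.* Let $P_x(j)$ be the law of the counts $j=(j_0,j_1)$. It is a Markov image of $k_i(x)$. In Design I, treat the two kinds of points with probabilities $\epsilon$ and $1-\epsilon$. In Design II, treat each point with probability $1/2$ and add $\operatorname{Poi}(\lambda_*)$ controls.

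Let $a_j,b_j,q_j$ be the integrals of $P_x(j)$ against $\gamma,\gamma',\nu_0$. The identity $j_1P_x(j)=\lambda_1P_x(j_0,j_1-1)$ gives
$$
\sum_j\frac{j_1a_j^2}{q_j}=\sum_j\frac{(\int P_x(j)\lambda_1\,d\gamma)^2}{\int P_x(j)\lambda_1\,d\nu_0}.
$$
The same holds with the factors $j_0$ or $j_0j_1$, and for the other measures. On the support of $\nu_0$, each $\lambda_a$ is at least $c/T$. Lemma 7 therefore gives, in both designs,
$$
\sum_{j_0\ge1}\frac{j_1a_j^2+b_j^2}{q_j}+\sum_{j_0=0,\ j_1\ge1}\frac{(a_j+b_j)^2}{q_j}\le Ce^{-(1-\eta)T}.\tag{9}
$$
In Design I, the three numerators use the three high-pass conditions in order. In Design II, $b_j=0$ and the condition on $\ell\gamma$ suffices.

For a measure $\mathsf Q$ on the two means, let $f_j[\mathsf Q]$ be the mixed density of the outcomes given counts $j$. Then $p_+-p_-=I+I'$, where
$$
I=\frac{c_\Pi}{1-\Delta}\big\{a_jf_j[\mathsf E_{s_-}-\mathsf E_{-s_-}]+b_jf_j[\mathsf Z_{s_-}-\mathsf Z_{-s_-}]\big\},
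$$
$$
I'=c_\Pi\,s\,f_j\Big[\frac{\mathsf E_{s_+}-\mathsf E_{-s_+}}{s_+}-\frac{\mathsf E_{s_-}-\mathsf E_{-s_-}}{s_-}\Big]\int P_x(j)\,d\gamma^+.
$$
Splitting according to whether $|I'|\le|I|$ gives
$$
H^2\le4\sum_j\int\frac{I^2}{p_++p_-}+2\sum_j\int|I'|.
$$

If $\Delta=0$, then $I'=0$. In general, the third derivative of $u\mapsto f_j[\mathsf E_u]$ has $L^1$ norm at most $Cj_1^{3/2}$, since this is a mixture of Gaussian shifts of length $u\sqrt{j_1}$. Taylor's formula and the moments of $\gamma$ bound the second sum by $Cs^3$.

For the first sum, $p_++p_-\ge2c_\Pi\kappa_0q_j(f_j[\bar{\mathsf E}]+f_j[\bar{\mathsf Z}])$. Convexity of $H^2$ and the Gaussian Hellinger formula give
$$
\int\frac{f_j[\mathsf E_{s_-}-\mathsf E_{-s_-}]^2}{f_j[\bar{\mathsf E}]}\le4j_1s^2.
$$
The bound $|\mathsf Z_{s_-}-\mathsf Z_{-s_-}|\le32s\bar{\mathsf Z}$ gives
$$
\int\frac{f_j[\mathsf Z_{s_-}-\mathsf Z_{-s_-}]^2}{f_j[\bar{\mathsf Z}]}\le(32s)^2.
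$$
When $j_0=0$ we have $f_j[\mathsf E_u]=f_j[\mathsf Z_u]$, so the two terms of $I$ combine with coefficient $a_j+b_j$. They vanish when $j=(0,0)$. The first sum is thus at most $Cs^2$ times the left side of (9). ∎

**Proof of Theorem 2, part 1.** Constants here depend only on $\bar\epsilon$. Fix an absolute $C_0$ such that a Poisson variable of mean at least $C_0n$ is below $n$ with probability at most $10^{-3}$.

Suppose a prior has $\tau^\circ=\pm\zeta b$, total squared Hellinger distance at most $1/4$, and $P(G^c)\le10^{-2}$ with $a'=b/10$. Then (8) and Lemma 6 give $\mathsf R\ge b^2/4$. We give one such prior for each term of $\Phi$.

*Step 1: the parametric term.* Use one cell with intensity $C_0n$, propensity $\epsilon$, and unit-variance Gaussian outcomes with $\mu_0=0$ and $\mu_1=\zeta b$. Then $H^2\le C_0mb^2$, so $\mathsf R\ge c\min(1,1/m)$.

*Step 2: the collision term.* Step 1 covers $d\le n$, so let $d>n$. Take $h\le(1-2\bar\epsilon)/4$, $\lambda_0=C_0n/d$ and $\bar\lambda=\lambda_0\epsilon/\bar\epsilon$. Give each cell an independent uniform sign $z$, outcomes in $\{\pm1\}$, and
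$$
\lambda_1=\bar\lambda(1+\zeta hz),\qquad\mu_0=hz,\qquad\mu_1=hz-\zeta h^2.
$$
The odds $\lambda_1/\lambda_0$ lie in $[\epsilon/(1-\epsilon),(1-\epsilon)/\epsilon]$, and every cell effect is $-\zeta h^2$. So the law is in the class.

Treated observations with outcome $y$ have intensity $\frac12\bar\lambda\{1+z\alpha(y)\}$, where $\alpha(y)=\zeta h+yh(1-h^2)$. Let $Q$ keep the law of the control data and use independent treated counts of intensities $\bar\lambda/2$. It does not depend on $\zeta$.

Given the control data, $z$ has mean $\hat z=\tanh(\Sigma\operatorname{artanh}h)$, where $\Sigma$ is the sum of the control outcomes. Since $E\Sigma^2=\lambda_0+\lambda_0^2h^2$ and $\lambda_0\le C_0$, we have $E\hat z^2\le Ch^2\lambda_0$. Put $k=\frac12\bar\lambda\sum_y\alpha(y)^2\le2\bar\lambda h^2$. The second moment of the Poisson likelihood ratio gives
$$
\chi^2(p_\zeta\,\|\,Q)=\cosh k-1+E\hat z^2\sinh k\le C\lambda_0\bar\lambda h^4.
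$$
Thus $dH^2(p_+,p_-)\le Cnmh^4/d$. Taking $h^4=c\min\{1,d/(nm)\}$ gives $\mathsf R\ge c\min\{1,d/(nm)\}$.

*Step 3: the heterogeneity term.* Assume $\sigma>0$. Let $\phi$ be a real even Schwartz function with $\phi(0)=1$ and spectrum in $[-1,1]$. Let $\gamma$ put mass $(-1)^{j+1}\phi(j)$ at $(j,0)$ for each integer $j\ne0$. Poisson summation gives $\int\cos(\xi x_1)\,d\gamma=1$ for $|\xi|<2$. So $\int d\gamma=1$, $\int\ell\,d\gamma=0$, and $\ell\gamma$ is high-pass.

Use Design II with
$$
\Delta=0,\qquad\kappa_0=1,\qquad s=\sigma/8,\qquad T=C_1L,\qquad\lambda_*=\frac{1-2\epsilon}{2\epsilon T}.
$$
The prior is supported on $\ell\ge1$, so propensities lie in $[\epsilon,1/2]$. By (4), Assumptions 3 and 4 hold. Lemma 8 gives $dH^2\le Ce^{L-T/2}\le1/4$ for a large absolute $C_1$.

Use $d'=\min(d-1,\lfloor mT\rfloor)$ such cells, independent given $\zeta$. Add one cell with intensity $C_0n$, propensity $1/2$ and zero outcomes. In a random cell,
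$$
E[\lambda\tau_k\mid\zeta]=\zeta c_\Pi s\lambda_*,\qquad E\lambda^2\le C\lambda_*^2.
$$
Since $d'\lambda_*\le n/2$, the total intensity $\Lambda$ has $E\Lambda\asymp n$. Put $b=d'c_\Pi s\lambda_*/E\Lambda$, so that $b\ge c\sigma d'/(mT)$.

If $d'$ exceeds a constant $d_0$, Chebyshev's inequality gives $|\tau(P)-\zeta b|\le b/10$ with probability at least $0.999$. Hence $\mathsf R\ge c\sigma^2\min\{1,d^2/(mL)^2\}$. If $d'\le d_0$, then $d$ or $m$ is bounded, and Step 1 already gives this bound.

Averaging the three bounds proves part 1. ∎

**Proof of Theorem 2, regime A.** Fix a small $\eta>0$, and again put $a_n^2=1/n+\sigma^2\rho^2$. Use an anchor cell with intensity $(1+\eta)n$, propensity $\epsilon$, and unit-variance Gaussian outcomes with $\mu_1=(1-\epsilon)\vartheta$ and $\mu_0=-\epsilon\vartheta$. Give $\vartheta$ the density $h^{-1}\cos^2(\pi\vartheta/2h)$ on $[-h,h]$, where $h=1/(\eta\sqrt n)$.

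The van Trees inequality [Gill and Levit, 1995] bounds the Bayes risk below by the reciprocal of the sum of the data and prior Fisher informations. Here it gives
$$
E\operatorname{Var}(\vartheta\mid\text{data})\ge\frac1{n\{(1+\eta)\epsilon(1-\epsilon)+\pi^2\eta^2\}}.\tag{10}
$$
If $L$ is bounded, then $\sigma^2\rho^2=o(1/n)$, and Lemma 6 with the anchor alone suffices. By passing to subsequences, assume $L\to\infty$.

Take the pair from Lemma 2 for the supremum norm. Use Design I with $\Delta=0$, $s=(1-\eta)\sigma$ and $T=L/(1-2\eta)$. Choose $\kappa_0$ so that $\bar\nu(\mathbb R^2)\le\eta$, which gives $c_\Pi\ge1/(1+2\eta)$. The requirements on $s$ hold eventually because $\sigma\to0$.

Draw a uniform sign $\zeta$ independently of $\vartheta$, and draw the other $d-1$ cells independently from $\Pi_\zeta$. Put
$$
\tau^\circ=\vartheta+\zeta b,\qquad b=\frac{(d-1)\,c_\Pi\,s\int\ell\,d\gamma}{(1+\eta)\,nT}.
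$$
The random cells have total intensity $O_P(d/T)=o_P(n)$. By (4), $\int\ell^2\,d\nu_0<\infty$ and Chebyshev's inequality, $\tau(P)=\tau^\circ+o_P(a_n)$. All cell effects eventually have modulus at most $(1-\eta)\sigma$, and $\tau(P)=o_P(\sigma)$. So Lemma 6 applies with $a=O(a_n)$, $a'=o(a_n)$ and $P(G^c)\to0$.

Lemma 8 gives $dH^2\le Ce^{L-(1-\eta)T}\to0$. The variables $\vartheta$ and $\zeta$ are independent given the data. By (8), the Bayes risk for $\tau^\circ$ is therefore at least the right side of (10) plus $(1-o(1))b^2$. Finally,
$$
\liminf\frac b{\sigma\rho}\ge\frac{(1-\eta)(1-2\eta)}{(1+\eta)(1+2\eta)}\,(B_\epsilon-\eta).
$$
Let $\eta\to0$. ∎

**Proof of Theorem 2, regime B.** Here $\sigma\to0$ and $L\to\infty$. Fix $0<\Delta<\Psi_\epsilon(\varrho)$ and take $\varrho'<\varrho$ from Lemma 3. Choose $\eta>0$ so small that $(\varrho'+2\eta)/(1-2\eta)<\varrho$.

Lemma 2, followed by multiplying the pair by a factor in $(0,1]$, gives
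$$
\int\ell\,d\gamma=(1-\eta)\Delta,\qquad\nu(\mathbb R^2)\le\varrho',\qquad\int\ell\,d\nu\le1.
$$
Use Design I with $T=L/(1-2\eta)$ and $s=\sigma/(1+4\eta)$. Choose $\kappa_0$ so that $\int(1+\ell)\,d\bar\nu\le\eta$.

Draw $d'=\lfloor nT/c_\Pi\rfloor$ cells from $\Pi_\zeta$. Since $1/c_\Pi\le\varrho'+2\eta$, eventually $d'\le d-1$. Their expected total intensity is at most $(1+2\eta)n$. Add a cell with propensity $1/2$ and zero outcomes that raises the expected total to exactly $(1+2\eta)n$.

By (4) and Chebyshev's inequality, the total intensity is $(1+2\eta+o_P(1))n$, and
$$
\tau(P)=\zeta s(\tilde\Delta+o_P(1)),\qquad\tilde\Delta=\frac{(1-\eta)\Delta}{1+2\eta}\in[\Delta-3\eta,\Delta].
$$
Every cell effect lies within $s$ of $\zeta\Delta s$. So, with probability tending to one, every effect lies within $(1+4\eta)s=\sigma$ of $\tau(P)$.

Lemma 8 gives $d'H^2\le Ce^{L-(1-\eta)T}+C\sigma^3d\to0$. Lemma 6 and (8), with $\tau^\circ=\zeta s\tilde\Delta$, yield
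$$
\liminf\frac{\mathsf R}{\sigma^2}\ge\frac{\tilde\Delta^2}{(1+4\eta)^2}.
$$
Let $\eta\to0$, and then $\Delta\uparrow\Psi_\epsilon(\varrho)$. ∎
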